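# Approximating the Optimal Composition of Differential Privacy Below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Murtagh and Vadhan (TCC'16) showed that computing the optimal composition of $k$ differentially private algorithms is #P-complete, and that it can be approximated to accuracy $\eta$ in time about $k^3/\eta$. Numerical accountants have since reduced this to about $k/\eta$. We give a randomized algorithm that runs in time $\tilde O(k+\Lambda^2\eta^{-2/5-\gamma})$ for any constant $\gamma>0$. Here $\Lambda\le 2k$ always, and $\Lambda=O(\epsilon_g+\log(1/\delta_g))$ when the composition is $(\epsilon_g,\delta_g)$-differentially private with $\delta_g\le 1/2$. The exponent of $1/\eta$ is below the value $1/2$ associated with piecewise linear interpolation of the privacy curve. The algorithm also approximates the optimal $\delta_g$ to relative error $\eta$ with no loss in $\epsilon_g$. Under the randomized Exponential Time Hypothesis, some positive power of $1/\eta$ is necessary.

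## 1 Introduction

Differential privacy asks that the output of an analysis reveal little about any one row of a database. Two databases are *neighboring* if they differ in at most one row.

**Definition 1.1** (Differential Privacy [DMNS06, DKMMN06]). A randomized algorithm $M$ is *$(\epsilon,\delta)$-differentially private* (DP) if $\Pr[M(D_0)\in S]\le e^\epsilon\Pr[M(D_1)\in S]+\delta$ for all neighboring $D_0,D_1$ and all sets $S$ of outputs.

A database is seldom analyzed only once, so we need to know what guarantee survives when $k$ algorithms are run on it. Basic composition adds up their parameters [DKMMN06]. Advanced composition makes $\epsilon$ grow like $\sqrt k$ [DRV10]. Kairouz, Oh, and Viswanath [KOV15] found the exact answer when all $k$ algorithms have the same parameters.

In general, fix $(\epsilon_1,\delta_1),\dots,(\epsilon_k,\delta_k)$. Let $\mathrm{OptComp}(\delta_g)$ be the least $\epsilon_g\ge0$ such that every composition of $(\epsilon_i,\delta_i)$-DP algorithms is $(\epsilon_g,\delta_g)$-DP, or $\infty$ if there is none. Murtagh and Vadhan determined this function and showed that it also governs adaptive composition.

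**Theorem 1.2** (Optimal Composition [MV16]). *For $\epsilon_i\ge0$ and $\delta_i,\delta_g\in[0,1)$, $\mathrm{OptComp}(\delta_g)$ is the least $\epsilon_g\ge 0$ with*
$$\frac{1}{\prod_i(1+e^{\epsilon_i})}\sum_{I\subseteq[k]}\max\Big\{e^{\sum_{i\in I}\epsilon_i}-e^{\epsilon_g}e^{\sum_{i\notin I}\epsilon_i},0\Big\}\le 1-\frac{1-\delta_g}{\prod_i(1-\delta_i)}.\tag{1}$$

They proved that computing OptComp is #P-complete, and that it can nevertheless be approximated.

**Theorem 1.3** (Approximation [MV16]). *Given the privacy parameters and $\eta\in(0,1)$, one can compute $\epsilon^*$ with*
$$\mathrm{OptComp}(\delta_g)\le\epsilon^*\le\mathrm{OptComp}(e^{-\eta/2}\delta_g)+\eta\tag{2}$$
*in $\tilde O(k^3\bar\epsilon(1+\bar\epsilon)/\eta)$ arithmetic operations, where $\bar\epsilon=\sum_i\epsilon_i/k$.*

Later work improved the dependence on $k$. The accountants of Gopi, Lee, and Wutschitz [GLW21] and of Ghazi, Kamath, Kumar, and Manurangsi [GKKM22] apply to more general mechanisms. They take time $\tilde O(k^{3/2}/\eta)$ and $\tilde O(k/\eta)$ respectively, up to factors depending on $\log(1/\delta_g)$ and the range of the privacy loss.

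Doroshenko et al. [DGKKM22] interpolate the privacy curve linearly. Interpolating a curved function with $B$ knots leaves an error of order $B^{-2}$, which suggests $\eta^{-1/2}$ as the limit of that approach. Feldman and Shenfeld [FS26] observe this rate experimentally in a related accounting problem. For counting knapsack solutions, the problem behind Theorem 1.3, Chen, Ma, Mao, and Zhang [CMMZ26] achieve randomized time $O(k+\eta^{-1-\gamma})$.

### 1.1 Our Results

Define
$$W=\sum_i\epsilon_i,\qquad V=\sum_i\min\{\epsilon_i,1\}^2,\qquad \Lambda(\delta)=V+\min\{k,\ln(e/\delta)\}.$$

**Theorem 1.4.** *For every constant $\gamma>0$ there is a randomized algorithm that, given $\epsilon_1,\dots,\epsilon_k\ge0$, $\delta_1,\dots,\delta_k,\delta_g\in[0,1)$, $\eta\in(0,1)$ and an integer $q\ge1$, outputs $\epsilon^*$ such that with probability at least $2/3$,*
$$\mathrm{OptComp}(\delta_g)\le\epsilon^*\le\mathrm{OptComp}(e^{-\eta/2}\delta_g)+2^{-q}.$$
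*It runs in time $\tilde O\big(q\cdot(k+\Lambda(\delta_g)^2\,\eta^{-2/5-\gamma})\big)$.*

Taking $q=\lceil\log_2(1/\eta)\rceil$ gives guarantee (2). If $\delta_g\le1/2$, then $V=O(1+\mathrm{OptComp}(\delta_g))$ by Fact 2.1. So whenever $\mathrm{OptComp}(\delta_g)$ and $\log(1/\delta_g)$ are polylogarithmic and $\delta_g\le 1/2$, the running time is
$$\tilde O(k+\eta^{-2/5-\gamma}).$$
On arbitrary inputs it is at most $\tilde O(k^2\eta^{-2/5-\gamma})$, whereas the bound in Theorem 1.3 is at least $k^2/\eta$ as soon as $W\ge1$.

When $\epsilon_g$ is given instead, we get a pure relative approximation.

**Theorem 1.5.** *Given $\epsilon_g\ge0$, let $\delta_{\rm opt}$ be the least $\delta_g$ satisfying (1). For every constant $\gamma>0$ there is a randomized algorithm that outputs a number in $[\delta_{\rm opt},(1+\eta)\delta_{\rm opt}]$ with probability at least $2/3$, in time $\tilde O(k+\Lambda(\delta_{\rm opt})^2\eta^{-2/5-\gamma})$.*

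Unlike the algorithm of Theorem 1.3, ours can fail. The median of $O(\log(1/\zeta))$ runs fails with probability at most $\zeta$. We do not know whether $2/5$ is the best exponent, but some positive exponent is needed.

**Theorem 1.6.** *Under the randomized Exponential Time Hypothesis, there is a constant $c>0$ such that no bounded-error algorithm achieves (2) in time $\eta^{-c}$ times a polynomial in the input length. This holds even when all $\delta_i=0$ and $k=O(\log(1/\eta))$.*

**Techniques and their sources.** The algorithm has three parts.

1. We tilt the privacy loss so that an additive estimate suffices. Tilting is classical. It is used for privacy accounting in [AAC+22], and for knapsack in [CMMZ26], following Jin, Park, and Saha. Lemma 2.2 of [CMMZ26] bounds the loss from tilting by $O(k)$. We bound it in terms of a relative entropy.

2. We add the privacy losses one at a time and randomly thin the distribution inside each cell of a partition of the line. This is a form of sorted stratified resampling [Kit96, LLT08, GCW19]. The thinning step is that of the cube method [DT04]. As in [DGKKM22, FLL24], it preserves the mass under both databases. The point of our construction is the choice of partition, which makes three quantities about $1/B$ at once: a cell's width, its mass under the losses already added, and its mass under the losses still to come. Then $B$ independent errors of size $B^{-3}$ add up to $B^{-5/2}$.

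3. Before doing this, we replace the small losses by far fewer variables. That most weights have low-dimensional additive structure is the inverse Littlewood–Offord phenomenon, which [CMMZ26] exploit through lattice reduction. We find such structure by cancelling digits as in [BKW03]. We then match cumulants, in the spirit of [DP15, DKS16].

## 2 Technical Preliminaries

Indices with $\epsilon_i=0$ do not affect the left side of (1), so we assume that $k\ge 1$ and all $\epsilon_i>0$. Let $X_i$ be independent Bernoulli variables with means $p_i=1/(1+e^{\epsilon_i})$. Put
$$S=\sum_i\epsilon_iX_i,\qquad H(b)=\mathbb E\max\{1-e^{2(S-b)},0\},\qquad \Delta(\delta)=1-\frac{1-\delta}{\prod_i(1-\delta_i)}.$$
Identifying $I$ with $\{i:X_i=0\}$ turns (1) into
$$H\big((W-\epsilon_g)/2\big)\le\Delta(\delta_g).\tag{3}$$
The function $H$ is nondecreasing and vanishes for $b\le0$. Also $\Delta(\delta)\le\delta$.

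**Fact 2.1.** *If $\delta_g\le1/2$, then $V\le5\,\mathrm{OptComp}(\delta_g)+7$.*

*Proof.* Suppose (3) holds, and let $b=(W-\epsilon_g)/2$. Since $\ln\cosh(x/2)\ge\min\{x,1\}^2/9$ for $x\ge0$,
$$\tfrac12\le1-H(b)\le\mathbb Ee^{S-b}=\frac{e^{\epsilon_g/2}}{\prod_i\cosh(\epsilon_i/2)}\le e^{\epsilon_g/2-V/9}.\qquad\square$$

**Fact 2.2** (Feige [Fei06]). *If $Y$ is a sum of independent nonnegative random variables, each of mean at most $m>0$, then $\Pr[Y<\mathbb EY+m]\ge1/13$.*

**Fact 2.3** (Carathéodory; see [LL12, MJF19]). *Given $N$ vectors in $\mathbb R^F$ with nonnegative weights, one can find in time $\mathrm{poly}(N,F)$ nonnegative weights with the same weighted sum, at most $F$ of them nonzero. If each vector has at most $z$ nonzero entries and $4F$ nonzero weights are allowed, time $O(Nz)+\mathrm{poly}(F)\log N$ suffices.*

For the second statement, split the vectors into $4F$ nearly equal groups and apply the first statement to the weighted group sums. This discards at least half of the vectors. Repeat until at most $4F$ remain.

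**Characteristic functions.** For a signed measure $\nu$ on $\mathbb Z$, write $\hat\nu(\xi)=\sum_x\nu(x)e^{\mathrm i\xi x}$. If $\nu$ is supported on $N$ points, Fourier inversion gives $\|\nu\|_1\le N\sup_\xi|\hat\nu(\xi)|$. For $p\in[1/4,1/2]$ and $|\theta|\le\pi$ we have
$$|1-p+pe^{\mathrm i\theta}|=\big(1-4p(1-p)\sin^2(\theta/2)\big)^{1/2}\le e^{-\theta^2/30}.\tag{4}$$

**Model of computation.** As in Theorem 1.3, our upper bounds count arithmetic operations and not bit operations. Comparisons, $\exp$, $\ln$, and biased coin flips also have unit cost. We take integer parts only of polynomially bounded numbers, so they can be found by binary search. The notation $\tilde O$ hides constants depending on $\gamma$ and powers of $\log(k+W+q+1/\eta)$. In a lemma, it hides powers of the logarithms of that lemma's size and accuracy parameters. Theorem 1.6 refers to ordinary bit complexity.

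## 3 OptComp as a Tilted Expectation

The value $H(b)$ can be exponentially small. We write it as a known number times an expectation that is not small. For $\lambda\ge1$ define
$$g_\lambda(x)=\lambda\max\{e^{(1-1/\lambda)x}-e^{(1+1/\lambda)x},0\}.$$
For $u\ge0$ we have $g_\lambda(u)=0$ and $g_\lambda(-u)=2\lambda e^{-u}\sinh(u/\lambda)\le1-e^{-2u}$. The derivative of $g_\lambda(-u)$ in $u$ is $2e^{-u}\cosh(u/\lambda)-g_\lambda(-u)\in[-1,2]$. Hence
$$0\le g_\lambda(x)\le\min\{1,2|x|\},\qquad g_\lambda\text{ is 2-Lipschitz}.\tag{5}$$

**Lemma 3.1.** *Given $b>0$, one can compute in time $\tilde O(k)$ numbers $\lambda\ge1$, $M>0$, and $K\ge0$ with the following properties. Let $\tilde S=\sum_i\epsilon_i\tilde X_i$, where the $\tilde X_i$ are independent Bernoulli variables with means $\tilde p_i=1/(1+e^{\lambda\epsilon_i})$. Then:*

- *(a) $H(b)=(M/\lambda)\,\mathbb Eg_\lambda(\lambda\tilde S-\lambda b)$, and $H(b)\le M$.*
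- *(b) $K\le\min\{k,\,2+\ln(1/M)\}$.*
- *(c) $\sum_i\min\{\lambda\epsilon_i,1\}^2\le2V+80K$.*
- *(d) $\mathbb Eg_\lambda(\lambda\tilde S-\lambda b)\ge1/\big(c_0(1+K)\ln(2+K)\big)$ for an absolute constant $c_0\ge1$.*

*Proof.* Write $t=\lambda-1$ and $\mu=\mathbb E\tilde S$. We choose $\lambda$ so that
$$\lambda(b-\mu)\ge1\qquad\text{and}\qquad t(b-\mu)\le2.\tag{6}$$
If $\lambda=1$ works, we take it. Otherwise, regard $\lambda(b-\mu)$ as a function of $y=\lambda b$. It equals $y-\sum_i\chi(y\epsilon_i/b)$, where $\chi(u)=u/(1+e^u)$. We have $0<\chi(u)\le1$ and $|u\chi'(u)|\le1$ for $u>0$. So this function is less than 1 at $y=\max\{1,b\}$, is at least 1 for $y\ge k+1$, and is $(k+1)$-Lipschitz for $y\ge1$. Bisection finds a point where its value lies in $[1,2]$ in $O(\log 2k)$ steps.

Let $M=\mathbb Ee^{t(b-S)}$, and let $K$ be the relative entropy of $(\tilde X_i)$ with respect to $(X_i)$. Both take time $O(k)$ to compute. The likelihood ratio is $e^{t(b-S)}/M$, so for every function $F$,
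$$\mathbb EF(S)=M\,\mathbb E\big[e^{t(\tilde S-b)}F(\tilde S)\big].\tag{7}$$
Together with (5), this gives (a). Moreover $K=t(b-\mu)-\ln M$, and each coordinate contributes at most $\ln2$ to $K$ because $\tilde p_i\le p_i\le1/2$. This gives (b).

Put $x_i=t\epsilon_i$. Since $(e^{\epsilon_i}-1)(e^{x_i}-1)\ge0$,
$$\tilde p_i\le\frac{2p_i}{1+e^{x_i}}.\tag{8}$$
Thus $p_i-\tilde p_i\ge p_i\tanh(x_i/2)\ge0.46\,p_i\min\{x_i,1\}$. Coordinate $i$ contributes at least $(p_i-\tilde p_i)^2/(2p_i)$ to $K$, because the binary relative entropy has second derivative at least $1/p_i$ on $(0,p_i]$. Therefore
$$\sum_ip_i\min\{x_i,1\}^2\le10K.\tag{9}$$
If $\epsilon_i>1$, the $i$th term in (c) equals $\min\{\epsilon_i,1\}^2$. If $\epsilon_i\le1$, then $p_i\ge1/4$ and the term is at most $2\epsilon_i^2+8p_i\min\{x_i,1\}^2$. This gives (c).

For (d), let $Z=t(\tilde S-\mu)$ and $R=\mathbb E[e^Z\mathbf 1_{\tilde S\le\mu}]\in(0,1]$. By (6) and (7),
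$$H(b)\ge(1-e^{-2/\lambda})\Pr[S\le\mu]\ge\frac{MR}{2e^2\lambda}.$$
By (a), it remains to show that $1/R=O((1+K)\ln(2+K))$.

The summand of $\tilde S$ with the largest mean is zero with probability at least $1/2$. Applying Fact 2.2 to the other summands gives $\Pr[\tilde S\le\mu]\ge1/26$. This settles the case $t=0$.

Suppose $t>0$, and let $f(z)=\min\{e^z,1\}$. For $z\le0$ we have $e^z+|z|(1-e^z)\ge1/2$. Since $\mathbb EZ=0$,
$$R+\mathbb E[Zf(Z)]=\mathbb E\big[(e^Z+|Z|(1-e^Z))\mathbf 1_{Z\le0}\big]\ge1/52.$$
Let $Z_i=Z-x_i\tilde X_i$, which is independent of $\tilde X_i$. Then
$$\mathbb E[Zf(Z)]=\sum_ix_i\tilde p_i(1-\tilde p_i)\,\mathbb E[f(Z_i+x_i)-f(Z_i)]\le\sum_ix_i\tilde p_i\min\{1,(e^{x_i}-1)R\},$$
where we used $(1-\tilde p_i)\mathbb E[e^{Z_i}\mathbf 1_{Z_i\le0}]\le R$. Set $A=\ln(e/R)\ge1$ and apply (8).

- If $x_i\le A$, the $i$th term is at most $2p_ix_i\tanh(x_i/2)R\le2ARp_i\min\{x_i,1\}^2$.
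- If $x_i>A$, it is at most $2p_ix_ie^{-x_i}\le2p_iAe^{-A}\le2ARp_i$.

By (9) the sum is at most $20KAR$. So $R\,(1+20K\ln(e/R))\ge1/52$, which gives the required bound on $1/R$. $\square$

## 4 Hardness of Approximating OptComp

An accurate enough approximation of OptComp counts subset sums exactly.

**Lemma 4.1.** *Let $a_1,\dots,a_n\le T$ be positive integers, where $T\ge2$. Let $N_w$ be the number of subsets of $[n]$ whose $a_i$ sum to $w$, and let $N\ge\sum_{w\le T+1}N_w$ be given. Then $N_T$ can be computed in polynomial time with $O(\log NT)$ calls to an algorithm achieving (2). The calls have $k=n+1$, all $\delta_i=0$, and $\eta=1/(120NT)$.*

*Proof.* Set $\epsilon_i=a_i/T$ and $\epsilon_{n+1}=4$. Let $P=\prod_i(1+e^{-\epsilon_i})$ and $\Phi=P\cdot H$. For $0\le b<1+2/T$,
$$\Phi(b)=\sum_{w\le bT}N_w\big(e^{-w/T}-e^{w/T-2b}\big).$$
On this range $\Phi\le N$, and $\Phi$ is $2N$-Lipschitz. With $b_j=1+j/T$,
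$$\Phi(b_1)-\Phi(b_0)-e^{-2/T}\big(\Phi(b_0)-\Phi(b_{-1})\big)=N_T\,e^{-1}(1-e^{-2/T}),$$
because the terms with $w<T$ cancel. The coefficient of $N_T$ is at least $1/(3T)$. So it suffices to find each of these three values of $\Phi$ to within $1/(30T)=4\eta N$.

Fix $b=b_j$ and $0<y<\min\{N,P\}$. Call the algorithm with a rational $\delta_g\in[e^{-\eta/2}y/P,\,y/P]$. If $\epsilon^*\le W-2b$, then $\Phi(b)\le y$ by (3). Otherwise $\mathrm{OptComp}(e^{-\eta/2}\delta_g)>W-2b-\eta\ge0$, and (3) gives
$$y<e^\eta\,\Phi(b+\eta/2)\le\Phi(b)+3\eta N.$$
Bisection on $y$ down to an interval of length $\eta N$ finishes the proof. $\square$

*Proof of Theorem 1.6.* By the sparsification lemma [IPZ01] and the textbook reduction from 3SAT, the hypothesis implies that Subset Sum with $T=2^{O(n)}$ needs randomized time $2^{\Omega(n)}$. Apply Lemma 4.1 with $N=2^n$, so that $1/\eta=2^{\Theta(n)}$, and amplify each call by taking a median. $\square$

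## 5 Approximation of OptComp

**Theorem 1.4 (restated).** *For every constant $\gamma>0$, a randomized algorithm running in time $\tilde O\big(q\cdot(k+\Lambda(\delta_g)^2\eta^{-2/5-\gamma})\big)$ outputs $\epsilon^*$ such that with probability at least $2/3$,*
$$\mathrm{OptComp}(\delta_g)\le\epsilon^*\le\mathrm{OptComp}(e^{-\eta/2}\delta_g)+2^{-q}.$$

The proof rests on three lemmas. The first is where the exponent $2/5$ comes from.

**Lemma 5.1.** *Let $Y_1,\dots,Y_n$ be independent real random variables, each given as a list of at most $s$ values with their probabilities. Let $\lambda\ge1$, $y\in\mathbb R$, $\tau\in(0,1)$, and $\sigma\ge1$ be given, with $\mathrm{Var}(\sum_jY_j)\le\sigma^2$. One can estimate $\mathbb Eg_\lambda(\sum_jY_j-y)$ with mean squared error at most $\tau^2$ in time*
$$\tilde O\big(ns\,(\sigma\sqrt n/\tau)^{2/5}\big).$$

With $n=k$ this would multiply the costs in $k$ and $1/\eta$. The second lemma makes $n$ much smaller, so that the costs add instead.

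**Lemma 5.2.** *For every constant $\alpha\in(0,1/2]$ there is a constant $U_0$ such that the following holds. Let $U\ge U_0$ be an integer, and let $a_1,\dots,a_m$ be positive integers with sum at most $U$. Let $A=\sum_ia_iX_i$ for independent Bernoulli variables $X_i$ with given means $p_i\in[1/4,1/2]$. In deterministic time $m\cdot\mathrm{polylog}(U)+U^{O(\alpha)}$, one can compute the laws of independent variables $Y_1,\dots,Y_n$ and a signed measure $\nu$ on $\mathbb Z$ such that:*

1. *$n\le U^{6\alpha}$, each $Y_j$ takes $O(\log U)$ values, and $\mathrm{Var}(\sum_jY_j)\le\mathrm{Var}(A)$.*
2. *$\nu$ has at most $U^\alpha$ atoms, and $\|\nu\|_1\le U^\alpha$.*
3. *$\|\mathrm{law}(A)-\nu*\mathrm{law}(\sum_jY_j)\|_1\le1/U$.*

*The constant in the exponent $O(\alpha)$ is absolute.*

The constants hidden in Lemma 5.2 grow very quickly as $\alpha\to0$, so its purpose is asymptotic. The third lemma combines the first two with Lemma 3.1.

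**Lemma 5.3.** *Fix $\gamma>0$. Given $b>0$, $\beta\in(0,1)$, and $\delta\in[0,1)$, one can compute $\hat H$ such that with probability at least $3/4$,*
$$H(b)\le\hat H\le(1+\beta)H(b)+\beta\delta.$$
*The running time is $\tilde O(k+\Lambda^2\beta^{-2/5-\gamma})$, where $\Lambda=\Lambda(\max\{\delta,H(b)\})$ and only powers of $\log(2k/\beta)$ are hidden.*

We prove the lemmas in order and then deduce the theorems.

### Proof of Lemma 5.1

Write $g=g_\lambda$, and set
$$B=\lceil(33n\sigma^2/\tau^2)^{1/5}\rceil,\qquad Z_j=y-\sum_{i>j}Y_i,\qquad G_j(x)=\mathbb Eg(x-Z_j).$$
We want to estimate $G_0(0)$. The functions $G_j$ appear only in the analysis.

**The algorithm.** Draw $B$ independent copies of $(Y_1,\dots,Y_n)$. For each $j$, these give $B$ independent *samples* of $Z_j$. Let $\mu_0$ be the point mass at 0. In round $j=1,\dots,n$, compute $\mu_j'=\mu_{j-1}*\mathrm{law}(Y_j)$ and mark three kinds of points:

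- for $h=1,\dots,B$, the least $x$ with $\mu_j'((-\infty,x])\ge h/B$;
- the $B$ samples of $Z_j$;
- the grid points $\mathbb EZ_j\pm\sigma\big((1+1/B)^h-1\big)$ for $0\le h\le\lceil B\log_2(1+B)\rceil$.

Removing the marked points from $\mathbb R$ leaves open intervals, which we call *cells*. Each cell has $\mu_j'$-mass at most $1/B$. Atoms at marked points are left alone.

While some cell has four atoms $x_1,\dots,x_4$, with weight vector $w$, find $v\ne0$ such that
$$\sum_iv_i=\sum_iv_ie^{(1-1/\lambda)x_i}=\sum_iv_ie^{(1+1/\lambda)x_i}=0.$$
The vector $v$ has entries of both signs. Let $c_+,c_->0$ be maximal subject to $w+c_+v\ge0$ and $w-c_-v\ge0$. Replace $w$ by $w+c_+v$ with probability $c_-/(c_++c_-)$, and by $w-c_-v$ otherwise. This removes an atom and preserves each weight in expectation. When no cell has four atoms, call the resulting probability measure $\mu_j$.

The output is $\int g(x-y)\,d\mu_n(x)$. Each $\mu_j$ has $O(B\log B)$ atoms, so the total time is $\tilde O(nsB)$.

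**The error.** Let $\Phi_j=\int G_j\,d\mu_j$. Then $\Phi_0$ is the target and $\Phi_n$ is the output. Since $\int G_j\,d\mu_j'=\Phi_{j-1}$,
$$\Phi_j-\Phi_{j-1}=\sum_{\text{cells }I}e_{j,I},\qquad e_{j,I}=\int_IG_j\,d(\mu_j-\mu_j').$$
Conditioned on the samples and the earlier rounds, the $e_{j,I}$ are independent with mean zero. Hence
$$\mathbb E(\Phi_n-\Phi_0)^2=\sum_j\mathbb E\sum_Ie_{j,I}^2.\tag{10}$$

Fix a round $j$ and a cell $I$, and consider $\int_Ig(x-z)\,d(\mu_j-\mu_j')(x)$ for a real number $z$.

- If $z\notin I$, then on $I$ the integrand is either zero or a linear combination of $e^{(1-1/\lambda)x}$ and $e^{(1+1/\lambda)x}$. The integral is therefore zero.
- If $z\in I$, then by (5) the integrand lies in $[0,\min\{1,2|I|\}]$. The two measures give $I$ the same mass, which is at most $1/B$.

Let $\pi_I$ be the probability that a fresh copy of $Z_j$ lies in $I$. Averaging over $z$ gives
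$$|e_{j,I}|\le\pi_I\min\{1,2|I|\}/B.\tag{11}$$

The cells outside the range of the grid lie at distance at least $\sigma B$ from $\mathbb EZ_j$. By Chebyshev's inequality their $\pi_I$ sum to at most $B^{-2}$. They contribute at most $B^{-6}$ to $\sum_Ie_{j,I}^2$.

Call the other cells *inner*. An inner cell containing $z$ has length at most $(\sigma+|z-\mathbb EZ_j|)/B$. Let $Z,Z'$ be fresh independent copies of $Z_j$. Let $\mathcal E$ be the event that no sample of $Z_j$ lies in the closed interval between $Z$ and $Z'$. If $Z$ and $Z'$ share a cell, then $\mathcal E$ occurs. So
$$\mathbb E\sum_{I\text{ inner}}\pi_I^2|I|^2\le B^{-2}\,\mathbb E\big[(\sigma+|Z-\mathbb EZ|)^2\mathbf 1_{\mathcal E}\big].$$

Condition on $Z=z$. The samples and $Z'$ are $B+1$ independent, identically distributed points. On $\mathcal E$, the point $Z'$ is either the unique smallest of those that are $\ge z$, or the unique largest of those that are $\le z$. By symmetry, $\Pr[\mathcal E\mid Z=z]\le2/(B+1)$. Since $\mathbb E(\sigma+|Z-\mathbb EZ|)^2\le4\sigma^2$, the last display is at most $8\sigma^2/B^3$.

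By (10) and (11), the mean squared error is at most $n(32\sigma^2B^{-5}+B^{-6})\le\tau^2$. $\square$

### Proof of Lemma 5.2

Fix the constants $D=\lceil5/\alpha\rceil$ and $\ell=\lceil2D^2/\alpha\rceil$. Set
$$Q=\lfloor U^{1/\ell}\rfloor+1,\qquad r=2Q\ell,\qquad L=300\ln U,$$
$$J=\lceil4^\ell L\rceil,\qquad\rho=U^{-2\alpha},\qquad F=1+J(D+1)r^D.$$
Since $F^D=O(U^{\alpha/2}\log^DU)$, for large enough $U_0$ we have
$$(4F+1)^D\le U^\alpha,\qquad 4F\rho\sqrt L\le U^{-\alpha}\le1/2.\tag{12}$$

**Step 1: short representations.** We make $J$ passes over the indices. Each pass starts with an empty table of $r$ slots $(h,d)$, where $0\le h<\ell$ and $-Q\le d<Q$. To process index $i$, set $x=a_i$. For $h=\ell-1,\dots,0$, look at slot $(h,\lfloor x/Q^h\rfloor)$.

- If the slot is empty, store $x$ there, declare $i$ a *generator* of this pass, and go to the next index.
- Otherwise, subtract the stored value from $x$. Afterwards $|x|<Q^h$.

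If $i$ does not become a generator, then $x$ ends at 0. Generators take no part in later passes, so the sets $\Gamma_1,\dots,\Gamma_J$ of generators are disjoint. Each has size at most $r$.

By induction, a value stored after $u$ subtractions is an integer combination of the numbers $a_e$ for generators $e$, with coefficient vector of $\ell_1$-norm at most $2^u$. Let $R_0$ be the set of indices that never become generators. For each $i\in R_0$ and each pass $j$, we have found $c_{ij}\in\mathbb Z^{\Gamma_j}$ with
$$a_i=\sum_{e\in\Gamma_j}c_{ij}(e)\,a_e,\qquad\|c_{ij}\|_1\le2^\ell.\tag{13}$$

**Step 2: influential indices.** Let $C_j=\mathrm{Id}+\sum_{i\in R_0}c_{ij}c_{ij}^{\mathsf T}$, and let
$$R=\{i\in R_0:\ c_{ij}^{\mathsf T}C_j^{-1}c_{ij}\le\rho^2\text{ for all }j\}.$$
Taking a trace gives $\sum_{i\in R_0}c_{ij}^{\mathsf T}C_j^{-1}c_{ij}\le r$. So at most $Jr(1+\rho^{-2})$ indices lie outside $R$.

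**Step 3: matching cumulants.** Let $\kappa_d(p)$ be the $d$th cumulant of a Bernoulli variable with mean $p$. To each $i\in R$ assign the vector consisting of
$$1,\qquad c_{ij}^{\otimes2}\ \ (j\le J),\qquad\kappa_d(p_i)\,c_{ij}^{\otimes d}\ \ (j\le J,\ 1\le d\le D).\tag{14}$$
It has dimension at most $F$ and has $O(J)$ nonzero entries. Apply Fact 2.3 with all weights equal to 1. We obtain $R^*\subseteq R$ with $|R^*|\le4F$, and weights $w_i>0$ on $R^*$ that reproduce the sum of these vectors over $R$. In particular, $\sum_{i\in R^*}w_i\le m$.

Write $w_i=n_i+f_i$ with $n_i=\lfloor w_i\rfloor$. Define the sum of independent variables
$$A'=\sum_{i\notin R}a_iX_i+\sum_{i\in R^*}a_i\,\mathrm{Bin}(n_i,p_i).$$
By (13) and the entries $\kappa_2(p_i)c_{ij}^{\otimes 2}$ of (14),
$$\sum_{i\in R^*}w_i\kappa_2(p_i)a_i^2=\sum_{i\in R}\kappa_2(p_i)a_i^2.$$
Hence $\mathrm{Var}(A')\le\mathrm{Var}(A)$.

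The measure $\nu$ accounts for the fractional parts $f_i$. Let $z_i=p_i(e^{\mathrm i\xi a_i}-1)$, and define $\nu$ by
$$\hat\nu(\xi)=\sum_{\substack{d_i\ge0\ (i\in R^*)\\ \sum_id_i\le D}}\ \prod_{i\in R^*}\binom{f_i}{d_i}z_i^{d_i}.$$
We have $|\binom{f_i}{d_i}|\le1$, and $z_i$ is the transform of a signed measure of norm $2p_i\le1$. Every atom of $\nu$ is a sum of at most $D$ of the numbers $a_i$, $i\in R^*$, with repetition allowed. So both $\|\nu\|_1$ and the number of atoms are at most $(4F+1)^D\le U^\alpha$.

**Claim 5.4.** $\|\mathrm{law}(A)-\nu*\mathrm{law}(A')\|_1\le9U^{-2}$.

*Proof of Claim.* Both measures are supported on $\{0,\dots,2U^2\}$. Their transforms are
$$\varphi=\prod_i(1+z_i),\qquad\psi=\hat\nu\prod_{i\notin R}(1+z_i)\prod_{i\in R^*}(1+z_i)^{n_i}.$$
It suffices to show that $|\varphi-\psi|\le3U^{-4}$ at every $\xi$. Fix $\xi$, let $\theta_i\in(-\pi,\pi]$ be congruent to $\xi a_i$ modulo $2\pi$, and let $\Theta=\sum_{i\le m}\theta_i^2$.

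*Case 1: $\sum_{e\in\Gamma_j}\theta_e^2>4^{-\ell}$ for every $j$.* The generators contribute more than $L$ to $\Theta$, and they appear in both products. By (4), $|\varphi|$ and $|\psi|$ are at most $U^\alpha e^{-L/30}\le U^{-4}$.

In the remaining cases, fix a pass $j$ with $\sum_{e\in\Gamma_j}\theta_e^2\le4^{-\ell}$, and let $y=(\theta_e)_{e\in\Gamma_j}$. For $i\in R_0$, (13) shows that $\langle c_{ij},y\rangle$ is congruent to $\theta_i$ modulo $2\pi$ and has absolute value at most 1. Therefore
$$\theta_i=\langle c_{ij},y\rangle\qquad(i\in R_0).\tag{15}$$
It follows that $y^{\mathsf T}C_jy\le\Theta$. By Cauchy–Schwarz and the definition of $R$,
$$\theta_i^2\le\rho^2\Theta\qquad(i\in R).\tag{16}$$

*Case 2: $\Theta>L$.* By (14) and (15), $\sum_{i\in R^*}w_i\theta_i^2=\sum_{i\in R}\theta_i^2$. By (16) and (12),
$$\sum_{i\notin R}\theta_i^2+\sum_{i\in R^*}n_i\theta_i^2\ge\Theta-4F\rho^2\Theta\ge L/2.$$
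By (4), $|\varphi|$ and $|\psi|$ are at most $U^\alpha e^{-L/60}\le U^{-4}$.

*Case 3: $\Theta\le L$.* Now $|\theta_i|\le\rho\sqrt L$ for $i\in R$. The function $h_i(\theta)=\ln(1-p_i+p_ie^{\mathrm i\theta})$ is analytic and bounded by 1 on the complex disc $|\theta|\le1/2$. Its $d$th Taylor coefficient is $\mathrm i^d\kappa_d(p_i)/d!$, and this has modulus at most $2^d$ by Cauchy's estimate. By (12), $h_i(\theta_i)$ differs from its Taylor polynomial of degree $D$ by at most $\sum_{d>D}U^{-\alpha d}\le U^{-5}$.

By (14) and (15), these Taylor polynomials cancel in the following difference:
$$\Big|\sum_{i\in R}h_i(\theta_i)-\sum_{i\in R^*}w_ih_i(\theta_i)\Big|\le2mU^{-5}\le2U^{-4}.$$
Both sums have nonpositive real part. So their exponentials, $\prod_{R}(1+z_i)$ and $\prod_{R^*}(1+z_i)^{w_i}$, also differ by at most $2U^{-4}$.

Finally, $\sum_{i\in R^*}|z_i|\le U^{-\alpha}$ by (12). The binomial series then gives
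$$\Big|\prod_{i\in R^*}(1+z_i)^{f_i}-\hat\nu\Big|\le\sum_{d>D}U^{-\alpha d}\le U^{-5}.$$
All other factors have modulus at most 1, so $|\varphi-\psi|\le3U^{-4}$. $\square$

**Step 4: splitting the binomials.** The binomials in $A'$ may still take many values.

**Claim 5.5.** *For $N\le U$ and $p\in[1/4,1/2]$, one can compute in time $\mathrm{polylog}(U)$ the laws of $O(\log U)$ independent variables, each taking $O(\log U)$ values, whose sum has the same variance as $\mathrm{Bin}(N,p)$ and is within $\ell_1$-distance $U^{-3}$ of it.*

*Proof of Claim.* Let $d=2\lceil3\log_2U\rceil$. Let $P_0$ be the Bernoulli law with mean $p$. Obtain $P_{h+1}$ from $P_h*P_h$ by applying Fact 2.3 to the vectors $(1,x,\dots,x^d)$. Then $P_h$ has at most $d+1$ atoms, all in $\{0,\dots,2^h\}$, and its first $d$ moments are those of $\mathrm{Bin}(2^h,p)$.

Split the $N$ trials into consecutive blocks. After $u$ trials, the next block has size $v$ equal to the largest power of two not exceeding $\max\{1,\min\{u/15,N-u\}\}$. Once $u\ge15$, each block has $v\ge u/30$ or $v\ge(N-u)/2$. So there are $O(\log U)$ blocks.

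Going from the last block to the first, replace the sum $Y$ of a block of size $v=2^h$ by a variable with law $P_h$. If $v=1$, nothing changes. Otherwise $v\le u/15$. By Taylor's theorem and Hoeffding's lemma, the characteristic function of the block at $\theta\in[-\pi,\pi]$ changes by at most
$$\frac{2\theta^d\,\mathbb E(Y-vp)^d}{d!}\le2^{1-d}\,\mathbb E\cosh\big(2\theta(Y-vp)\big)\le2^{1-d}e^{v\theta^2/2}.$$
The first $u$ trials have not yet been replaced. By (4), they multiply this change by at most $e^{-u\theta^2/30}\le e^{-v\theta^2/2}$. So each replacement changes the characteristic function of the whole sum by at most $2^{1-d}$. The total $\ell_1$-error is at most $(U+1)\cdot U\cdot2^{1-d}\le U^{-3}$. Each replacement preserves the variance. $\square$

Let the $Y_j$ be the variables $a_iX_i$ for $i\notin R$, together with $a_i$ times each piece of $\mathrm{Bin}(n_i,p_i)$ for $i\in R^*$. Their number is at most $Jr(1+\rho^{-2})+O(F\log U)\le U^{6\alpha}$. The total error is at most $9U^{-2}+U^\alpha\cdot4F\cdot U^{-3}\le1/U$.

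Each $c_{ij}$ has $O(1)$ nonzero entries, so Steps 1–3 spend $\mathrm{polylog}(U)$ time per index. All other work is polynomial in $F$, $U^\alpha$, and $\log U$. $\square$

### Proof of Lemma 5.3

Compute $\lambda$, $M$, and $K$ by Lemma 3.1. If $M\le\beta\delta$, output $M$, which is correct by part (a). Otherwise $M\ge\beta\max\{\delta,H(b)\}$, and part (b) gives $1+V+K=\tilde O(\Lambda)$. Set
$$\tau=\frac{\beta}{10c_0(1+K)\ln(2+K)},\qquad h=\tau/k,\qquad U=\max\{U_0,\lceil k^2/\tau\rceil\},$$
where $U_0$ belongs to a small constant $\alpha$ chosen below.

Let $u_i=\lambda\epsilon_i$. Call $i$ *small* if $u_i\le1$, and *large* otherwise. Small indices have $\tilde p_i\in[1/4,1/2]$. Put $\sigma^2=1+2V+80K$. By part (c), there are at most $\sigma^2$ large indices, and
$$\mathrm{Var}(\lambda\tilde S)\le\sum_iu_i^2e^{-u_i}\le\sum_i\min\{u_i,1\}^2\le\sigma^2.$$

We estimate $E=\mathbb Eg_\lambda(\sum_iu_i\tilde X_i-\lambda b)$. For small $i$, round $u_i$ down to $ha_i$ with $a_i$ an integer, keeping $\tilde p_i$ unchanged. This does not increase the variance, and by (5) it changes $E$ by at most $2\tau$.

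Apply Lemma 5.2 to the small indices with $a_i>0$. Since $0\le g_\lambda\le1$ and $1/U\le\tau$, the number $E$ is within $3\tau$ of
$$\sum_x\nu(x)\;\mathbb Eg_\lambda\Big(h\sum_jY_j+\sum_{i\text{ large}}u_i\tilde X_i-(\lambda b-hx)\Big).$$
Estimate each of these expectations by Lemma 5.1, with root mean squared error $\tau U^{-\alpha}$. By Minkowski's inequality, the weighted sum $\hat E$ of the estimates has root mean squared error at most $\tau$. So $|\hat E-E|\le5\tau$ with probability at least $3/4$.

Output $\hat H=(M/\lambda)(\hat E+5\tau)$. Part (d) gives $10\tau\le\beta E$. By part (a), $H(b)\le\hat H\le(1+\beta)H(b)$ on this event.

There are at most $U^\alpha$ calls to Lemma 5.1. Each has $n=\tilde O(U^{6\alpha}\Lambda)$, $s=O(\log U)$, and $\sigma^2=\tilde O(\Lambda)$. Also $1/\tau=\tilde O(\Lambda/\beta)$, and $U=\tilde O(k^3/\beta)$ because $K\le k$. For an absolute constant $c$, the total time is therefore
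$$\tilde O\big(k+U^{O(\alpha)}\Lambda\,(\Lambda^2/\beta)^{2/5}\big)=\tilde O\big(k+k^{c\alpha}\Lambda^{9/5}\beta^{-2/5-c\alpha}\big).$$
Young's inequality gives $k^{c\alpha}x\le k+x^{1/(1-c\alpha)}$. For $\alpha$ small enough in terms of $\gamma$, the time is $\tilde O(k+\Lambda^2\beta^{-2/5-\gamma})$. $\square$

### Proofs of Theorems 1.4 and 1.5

*Proof of Theorem 1.4.* If $\Delta(\delta_g)<0$, output $\infty$. Otherwise we maintain an interval $[\epsilon_-,\epsilon_+]$ with
$$\mathrm{OptComp}(\delta_g)\le\epsilon_+\qquad\text{and}\qquad\epsilon_-\le\mathrm{OptComp}(e^{-\eta/2}\delta_g).$$
We start with $[0,W]$, which qualifies because $H(0)=0$. Put $\beta=\eta/6$, so that
$$\Delta(\delta_g)-\Delta(e^{-\eta/2}\delta_g)\ge(1-e^{-\eta/2})\delta_g\ge2\beta\delta_g.$$

Let $\epsilon$ be the midpoint of the interval. Apply Lemma 5.3 with $b=(W-\epsilon)/2$ and $\delta=\delta_g$, and suppose that it succeeds.

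*Case 1: $\hat H\le\Delta(\delta_g)$.* Then $H(b)\le\Delta(\delta_g)$. By (3), we may set $\epsilon_+=\epsilon$.

*Case 2: $\hat H>\Delta(\delta_g)$.* Then $H(b)>\Delta(e^{-\eta/2}\delta_g)$. Indeed, otherwise $H(b)\le\delta_g$, and we would have $\hat H\le H(b)+2\beta\delta_g\le\Delta(\delta_g)$. By (3), we may set $\epsilon_-=\epsilon$.

After $N=q+\lceil\log_2(1+W)\rceil$ steps the interval has length at most $2^{-q}$, and we output $\epsilon_+$. Using the median of $O(\log 2N)$ runs in each step makes all steps succeed with probability at least $2/3$. Since $\Lambda(\cdot)$ is nonincreasing, the running time is as stated. $\square$

*Proof of Theorem 1.5.* Let $\delta=1-\prod_i(1-\delta_i)$ and $b=(W-\epsilon_g)/2$. By (3), $\delta_{\rm opt}=\delta+(1-\delta)H(b)$. If $b\le0$, output $\delta$. Otherwise apply Lemma 5.3 with $\beta=\eta$, and output $\delta+(1-\delta)\hat H$. With probability at least $3/4$, this lies in $[\delta_{\rm opt},(1+\eta)\delta_{\rm opt}]$. The time bound holds because $\max\{\delta,H(b)\}\ge\delta_{\rm opt}/2$. $\square$
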